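# Local Maxima for L1-norm Principal Component Analysis in Expected Time $n^{O(\sqrt d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized method is presented for finding a locally optimal projection vector in principal component analysis (PCA) based on L1-norm maximization. Kwak proved that his PCA-L1 iteration reaches such a vector, but gave no bound on the work required. Enumeration gives a worst-case bound whose exponent is linear in the dimension. For any $n$ samples in $d\le n$ dimensions and any initial vector, the proposed method returns an exact strict local maximum, at least as good as the initial vector, in an expected number $n^{O(\sqrt d)}$ of arithmetic operations. The bound does not depend on the numerical values of the data, and the output comes with an explicit radius of optimality. It is also proven that, for every fixed $d\ge2$, PCA-L1 needs $\Omega(n^{d-1})$ iterations on some datasets from both of its recommended deterministic initial vectors. The improvement is asymptotic, since the constant in the new exponent is large.

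**Index Terms**

PCA-L1, L1-norm, local search, volume sampling, worst-case complexity.

## I. Introduction

Conventional PCA adds up squared projections, so a few outlying samples can dominate its result. Kwak [1] proposed to maximize the sum of absolute projections instead. His algorithm, PCA-L1, gives each sample the sign of its current projection and takes the signed sum of the samples as the next direction. Theorem 1 of [1] states that this process ends at a local maximum. It does not say how long this takes.

Several authors have refined the convergence statement. Finite convergence of a kernel version was shown in [2], and linear convergence of a proximal variant in [3]. Yang [4] bounded the number of steps needed to reach a first-order point by a quantity that depends on the numerical values of the data. In [5], Markopoulos *et al.* changed one sign at a time and obtained a stronger optimality condition. However, the polynomial cost reported there rests on an observed or imposed limit on the number of sign changes.

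To our knowledge, the best earlier bounds in terms of the number of samples $n$ and the dimension $d$ alone come from algorithms for the *global* maximum, which enumerate $O(n^{d-1})$ sign patterns [6], [7]. This approach cannot give a sublinear exponent. Das *et al.* [8, Theorem 4.3] recently proved that, under the Exponential Time Hypothesis, the global problem on inputs of length $L$ has no algorithm of running time $\rho(d)L^{o(d)}$ for any computable $\rho$. Concurrent proofs are discussed in [8]. Semidefinite programming gives a constant-factor approximation in polynomial time [9], but its output need not be a local maximum.

In this paper, the conclusion of Kwak's theorem is obtained in expected time $n^{O(\sqrt d)}$, without any assumption of general position, conditioning, or random noise. We also show that no analysis of PCA-L1 itself can give this bound, because its worst-case iteration count has exponent $d-1$. Like Kwak's theorem, our results concern a single projection vector, and further vectors are extracted greedily.

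Several ingredients are borrowed. The two elementary moves are those of [1] and [5]. Grouping variables into polynomially separated scales is familiar from the computation of approximate equilibria [10]. Guessing a point from a few random equations is the idea of RANSAC [11]. We choose the equations by volume sampling [12], [13] and analyze them with the usual determinant exchange argument, as in [14]. The new step is to use one determinant for two purposes: where it stays large, a good sign pattern can be guessed, and it can drop sharply only $O(\sqrt d)$ times along a branch of the search.

Section II fixes the notation. Section III presents the algorithm and proves its guarantee. Section IV gives the lower bound for PCA-L1, and Section V concludes.

## II. Problem formulation

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $n\ge2$. Zero samples play no role, so we assume that there are none. We also assume $d\le n$. Indeed, writing the samples in an orthonormal basis of their span makes $d$ equal to the rank of $X$. Throughout, $\|\cdot\|$ is the L2-norm, $e_j$ is the $j$-th standard basis vector, and $\operatorname{sgn}(0)=1$. The problem is to find a local maximum of

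$$f(w)=\sum_{i=1}^n|w^Tx_i|\quad\text{subject to}\quad\|w\|=1. \tag{1}$$

For a *polarity vector* $p\in\{\pm1\}^n$, put $s(p)=\sum_ip_ix_i$ and $E(p)=\|s(p)\|^2$. Any two polarity vectors satisfy

$$E(q)-E(p)=2\sum_{i}(q_i-p_i)\,s(p)^Tx_i+\|s(q)-s(p)\|^2. \tag{2}$$

In this notation, PCA-L1 repeats

$$p_i(t)=\operatorname{sgn}\big(w(t)^Tx_i\big),\qquad w(t+1)=s(p(t))/\|s(p(t))\| \tag{3}$$

until $w$ stops changing. If some projection is zero at that moment, it perturbs $w$ randomly and continues.

Fix $0<\epsilon<1$. We call the index $i$ *weak* for $p$ if

$$p_i\,s(p)^Tx_i<(1-\epsilon)\|x_i\|^2. \tag{4}$$

Our goal is a polarity vector without weak indices. The limiting case $\epsilon=0$ is the stopping rule of [5]. As will be seen, every $\epsilon\in(0,1)$ gives an exact local maximum of (1), so the reader may take $\epsilon=1/2$.

By (2), flipping the sign of a weak index raises $E$ by more than $4\epsilon\|x_i\|^2$. Repeated flipping therefore ends within $(\sum_i\|x_i\|)^2/(4\epsilon\min_i\|x_i\|^2)$ steps. This settles the case of comparable norms. The difficulty arises when the norms occupy many scales, because each flip of a long sample can undo all the work done on the shorter ones.

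## III. Solution: PCA-L1 with jumps

### A. Algorithm: PCA-L1J

Choose numbers $a_i$ with $\|x_i\|\le a_i\le2\|x_i\|$, and put $u_i=x_i/a_i$, so that $\|u_i\|\le1$. Such numbers can be found without square roots by repeatedly halving $\|x_i\|_1$. Set

$$K=\lceil1296\,n^5d^4/\epsilon^2\rceil,\qquad H=K^5,\qquad T=K^{\lceil\sqrt d\rceil}.$$

For $A\subseteq\{1,\dots,n\}$, define

$$V(A)=\det\Big(I_d+H^2\sum_{i\in A}u_iu_i^T\Big).$$

This quantity is monotone under inclusion, and

$$1\le V(A)\le(1+nK^{10})^d\le K^{11d}. \tag{5}$$

The following procedures share one polarity vector $p$.

**(Algorithm: PCA-L1J)**

1) Initialization: Given a unit vector $w(0)$, set $p_i=\operatorname{sgn}(w(0)^Tx_i)$ for all $i$.
2) Search: Call Settle$(\{1,\dots,n\})$.
3) Output: Return $w^\star=s(p)/\|s(p)\|$.

**(Procedure: Settle$(F)$)**

1) Screening: Set $\alpha=\max_{i\in F}a_i$, $R=3n\alpha$ and $c=s(p)$. Set $p_i\leftarrow\operatorname{sgn}(c^Tx_i)$ for all $i\in F$, and let
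$$A=\{i\in F:|c^Tu_i|\le R\},\qquad F'=\{i\in A:a_i\le\alpha/K\}.$$
2) Jump: Run $18nT$ independent trials, described below. Among $p$ and their results, keep as $p$ one with the largest $E$.
3) Recursion: If $F'\ne\emptyset$, call Settle$(F')$.
4) Flipping: If some $i\in A$ is weak, flip one such $p_i$ and go to Step 3. Otherwise, return.

For the trials, let $J=A\cup\{n+1,\dots,n+d\}$. Put $v_i=Hu_i$ for $i\in A$, and $v_{n+j}=e_j$ for $1\le j\le d$. For a $d$-element set $B\subseteq J$, let $D_B$ be the absolute determinant of the vectors $v_i$, $i\in B$. The Cauchy–Binet formula gives $\sum_BD_B^2=V(A)$.

**(Trial)**

a. Draw $B$ with probability $D_B^2/V(A)$.

b. Independently for each $i\in B\cap A$, set $k_i=0$ with probability $d/(d+1)$, and otherwise draw $k_i$ uniformly from $\{\pm1,\dots,\pm2H\}$. Put $b_i=Rk_i$. For $i\in B\setminus A$, put $b_i=v_i^Tc$.

c. Solve the system $v_i^Tr=b_i$, $i\in B$, for $r$. Return the polarity vector with entries $\operatorname{sgn}(r^Tx_i)$ for $i\in A$ and $p_i$ elsewhere.

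Step a takes polynomial time by reverse iterative sampling [13]. Write $M_S=\sum_{i\in S}v_iv_i^T$ and start from $S=J$. While $|S|>d$, delete one element, choosing $i$ with probability $\det M_{S\setminus\{i\}}/((|S|-d)\det M_S)$. These probabilities sum to one by Cauchy–Binet. For $D_B\ne0$, their product along each of the $|A|!$ deletion orders leading to $B$ is $D_B^2/(|A|!\,V(A))$, as required.

**Theorem 1:** Let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero, with $n\ge\max(d,2)$. Let $0<\epsilon<1$, and let $w(0)$ be any unit vector. PCA-L1J always stops and has the following properties.

(a) $f(w^\star)\ge f(w(0))$.

(b) $w^\star$ is a strict local maximum of (1). More precisely, every unit vector $w$ with $\|w-w^\star\|\le(1-\epsilon)\min_i\|x_i\|/f(w^\star)$ satisfies
$$f(w)=f(w^\star)\big(1-\tfrac12\|w-w^\star\|^2\big).$$

(c) The expected number of arithmetic operations, comparisons and random draws is $(n/\epsilon)^{O(\sqrt d)}$, with an absolute constant in the exponent. For $\epsilon=1/2$, it is $n^{O(\sqrt d)}$.

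The calls of Settle form a rooted tree, in which the children of a call are ordered by time. We first prove two lemmas about a single call. In both, $\Delta=\epsilon\alpha^2/K^2$, and $p^1$ and $p^2$ denote the polarity vectors after Steps 1 and 2.

**Lemma 1:** Whatever the random choices are, the following hold.

(i) Settle$(F)$ changes only polarities in $F$, never decreases $E$, and returns with no weak index in $F$.

(ii) Each flip in its Step 4 raises $E$ by more than $\Delta$, and the call has at most $K^3$ children.

(iii) The tree has depth less than $n$ and contains at most $n2^n$ calls.

*Proof:* For (i), use induction on $|F|$, noting that $|F'|<|F|$. Clearly only polarities in $F$ change, and after Step 1 only those in $A$ do. Step 1 does not decrease $E$, by (2). Neither do Steps 2 and 3. Each flip strictly increases $E$, so the call terminates.

Every polarity vector $q$ that agrees outside $F$ with the one at the start of the call satisfies

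$$\|s(q)-c\|\le2n\alpha. \tag{6}$$

For $i\in F\setminus A$, at any time after Step 1, we therefore have $p_is(p)^Tu_i>R-2n\alpha\ge a_i$. Thus $p_is(p)^Tx_i>a_i^2\ge\|x_i\|^2$, and $i$ is not weak. The indices in $A$ are checked in Step 4. This proves (i).

When Step 4 is reached, no index of $F'$ is weak. A flipped index thus has $a_i>\alpha/K$, and the gain exceeds $4\epsilon\|x_i\|^2\ge\epsilon a_i^2>\Delta$. On the other hand, Step 1 ensures that $c^T(s(q)-s(p^1))\le0$ for every $q$ as in (6). Hence

$$E(q)-E(p^1)=\|s(q)-c\|^2-\|s(p^1)-c\|^2+2c^T\big(s(q)-s(p^1)\big)\le4n^2\alpha^2.$$

The call consequently has at most $1+4n^2K^2/\epsilon\le K^3$ children, which proves (ii).

The depth is less than $n$ because $|F|$ decreases along each branch. The entire run contains fewer than $2^n$ flips, since $E$ takes at most $2^n$ values. A call that is not a first child is either the root or directly follows a flip. There are at most $2^n$ such calls, and each begins a chain of at most $n$ calls that continues through first children. These chains cover the tree, which proves (iii). ■

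We next identify what the jump achieves. A *candidate* of a call is a polarity vector $q$ that agrees with $p^1$ outside $A$. Let

$$A(q)=\{i\in A:|s(q)^Tu_i|\le R/H\}.$$

We say that the candidate $q$ is *crowded* if $V(A(q))\ge V(A)/T$. Informally, a substantial part of the hyperplanes $u_i^\perp$, $i\in A$, then passes very close to $s(q)$. The call is *successful* if

$$E(p^2)\ge E(q)-\Delta\quad\text{for every crowded candidate }q. \tag{7}$$

**Lemma 2:** Conditionally on everything that happened before it began, a call is successful with probability at least $1-e^{-3n}$.

*Proof:* If there is no crowded candidate, there is nothing to prove. Otherwise, fix a crowded candidate $q$ with the largest $E$, and write $z=s(q)$. This choice does not depend on the trials. We show that one trial returns a vector $q'$ with $E(q')\ge E(q)-\Delta$ with probability at least $1/(6T)$. The lemma follows because $(1-1/(6T))^{18nT}\le e^{-3n}$.

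Firstly, consider the right-hand sides of the linear system. Call $b_i$ *accurate* if $|v_i^Tz-b_i|\le R$. By (6), $\|z-c\|\le R$, so $b_i$ is always accurate for $i\in B\setminus A$. For $i\in A(q)$, the choice $k_i=0$ is accurate. For any other $i\in A$, we have $|v_i^Tz|\le2HR$, so an integer nearest to $v_i^Tz/R$ is an available and accurate choice of $k_i$. Put

$$\mu=\frac1{4Hd},\qquad\nu(B)=|B\cap(A\setminus A(q))|.$$

Each available integer is drawn with probability at least $\mu d/(d+1)$. Given $B$, all the $b_i$ are therefore accurate with probability at least

$$\Big(\frac d{d+1}\Big)^d\mu^{\nu(B)}\ge\frac{\mu^{\nu(B)}}3. \tag{8}$$

Secondly, consider the conditioning of the system. Give each $d$-element set $B\subseteq J$ the weight $\omega(B)=\mu^{\nu(B)}D_B^2$, and let $Z$ be the total weight. Keeping only the sets with $\nu(B)=0$ and applying Cauchy–Binet, we obtain

$$Z\ge V(A(q))\ge V(A)/T. \tag{9}$$

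Let $\Gamma=3d\sqrt{nH}$. A set $B$ with $D_B\ne0$ is *good* if every $v_i$, $i\in A$, has an expansion $v_i=\sum_{j\in B}\lambda_{ij}v_j$ with all $|\lambda_{ij}|\le\Gamma$. Otherwise it is *bad*.

For each bad $B$, choose $i$ and $j$ with $|\lambda_{ij}|>\Gamma$. Since $\Gamma>1$, we have $i\notin B$. Let $B'$ be obtained from $B$ by replacing $j$ with $i$. Then $D_{B'}=|\lambda_{ij}|D_B$ and $\nu(B')\le\nu(B)+1$, so

$$\omega(B')\ge\mu\Gamma^2\omega(B)=\tfrac94nd\,\omega(B).$$

Each $B'$ arises from at most $d(|J|-d)\le nd$ sets $B$. Thus the bad sets have total weight at most $4Z/9$. By (8) and (9), the probability that $B$ is good and all the $b_i$ are accurate is at least

$$\sum_{B\text{ good}}\frac{\omega(B)}{3V(A)}\ge\frac{5Z}{27V(A)}\ge\frac1{6T}.$$

Finally, suppose that this event occurs. Then $|v_j^T(r-z)|\le R$ for $j\in B$. Expanding $v_i$ in the basis $B$ gives

$$|u_i^T(r-z)|\le\eta:=\frac{d\Gamma R}H=\frac{9d^2n^{3/2}\alpha}{\sqrt H}\qquad(i\in A).$$

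The result $q'$ of the trial agrees with $q$ outside $A$. Let $i\in A$. If $q_i'z^Tx_i\ge0$, then $(q_i'-q_i)z^Tx_i\ge0$. Otherwise $q_i'z^Tu_i<0\le q_i'r^Tu_i$, which forces $|z^Tu_i|\le\eta$, and hence $(q_i'-q_i)z^Tx_i\ge-2\alpha\eta$. By (2) and the choice of $K$,

$$E(q)-E(q')\le4n\alpha\eta=\frac{36d^2n^{5/2}}{\sqrt K}\cdot\frac{\alpha^2}{K^2}\le\Delta.\qquad■$$

*Proof of Theorem 1:* By Lemma 1, the algorithm stops at a polarity vector $p^\star$ without weak indices. In particular, $p_i^\star s(p^\star)^Tx_i>0$ for all $i$. Hence $s(p^\star)\ne0$ and $f(w^\star)=\|s(p^\star)\|$. If $p^0$ is the initial polarity vector, then

$$f(w(0))=w(0)^Ts(p^0)\le\|s(p^0)\|\le\|s(p^\star)\|,$$

which proves (a). For $w$ as in (b),

$$p_i^\star w^Tx_i\ge\frac{(1-\epsilon)\|x_i\|^2}{f(w^\star)}-\|w-w^\star\|\,\|x_i\|\ge0\quad\text{for all }i.$$

Therefore $f(w)=w^Ts(p^\star)=f(w^\star)\,w^Tw^\star$, which is the identity in (b).

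For (c), suppose first that every call is successful. Consider a path $C_0,C_1,\dots,C_l$ starting at the root, and let $A_j$ and $R_j$ be the values of $A$ and $R$ in $C_j$. By construction,

$$A_{j+1}\subseteq A_j,\qquad R_{j+1}\le R_j/K. \tag{10}$$

Call the position $j<l$ *late* if $C_{j+1}$ is not the first child of $C_j$. We claim that

$$V(A_{j+5})<V(A_j)/T\quad\text{whenever $j$ is late and }j+5\le l. \tag{11}$$

To see this, let $q$ be the polarity vector at the start of $C_{j+5}$. It is a candidate of $C_j$. Since $j$ is late, $C_j$ made a flip between its jump and the start of $C_{j+1}$. By Lemma 1, $E(q)>E(p^2)+\Delta$, where $p^2$ and $\Delta$ belong to $C_j$. Thus (7) shows that $q$ is not crowded, that is, $V(A_j(q))<V(A_j)/T$. Moreover, by the screening in $C_{j+5}$ and (10), every $i\in A_{j+5}$ lies in $A_j$ and satisfies

$$|s(q)^Tu_i|\le R_{j+5}\le R_j/H.$$

Hence $A_{j+5}\subseteq A_j(q)$, and (11) follows.

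The numbers $V(A_j)$ do not increase along the path. The drops (11) at late positions in one residue class modulo 5 therefore multiply. By (5), each class has at most $11d/\lceil\sqrt d\rceil\le11\sqrt d$ such drops. At most four positions have $j+5>l$. The path thus has at most $55\sqrt d+4$ late positions.

A call is determined by its depth, the late positions on the path to it, and the child chosen at each of these positions. By Lemma 1, the number of calls is consequently at most

$$Q=n(1+nK^3)^{55\sqrt d+4}.$$

In general, there are at most $n2^n$ calls. Numbering them in order of time and applying Lemma 2 to each, we find that some call is unsuccessful with probability at most $n2^ne^{-3n}$. The expected number of calls is therefore at most

$$Q+(n2^n)^2e^{-3n}\le Q+1.$$

Apart from its children, each call costs $T\cdot K^{O(1)}$ operations. Since $d\le n$, we have $K=(n/\epsilon)^{O(1)}$, and (c) follows. ■

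Randomness affects only the cost and the choice of local maximum, never the validity of (a) and (b). All arithmetic before the final normalization is rational. Each number is obtained from the input and polarity vectors by a bounded sequence of sums, products, determinants and linear solves. For rational input the numbers thus have polynomial length, and the expected bit complexity exceeds the bound in (c) only by a polynomial factor in the input length.

By (a), any guarantee on $f(w(0))$ is inherited. For example, starting from the output of [9] gives a strict local maximum with the same approximation ratio.

We have not optimized the constants, and the algorithm as stated is not intended for practical use. Running it in alternation with PCA-L1, and stopping when either finishes, gives a local maximum within the bound (c) and at no more than about twice the cost of PCA-L1.

### B. Example

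Condition (4) also excludes some shallow local maxima. Take the five-point dataset of [1],

$$X=\begin{bmatrix}0&9&-9&3&-3\\10&-5&-5&0&0\end{bmatrix},$$

with $w(0)=[0,1]^T$, so that $f(w(0))=20$. After its random perturbation, PCA-L1 stops at $s=[\pm6,20]^T$, with value $\sqrt{436}\approx20.9$.

Up to the signs of the coordinates, the signed sums of norm at least 20 are $(0,20)$, $(18,10)$, $(6,20)$ and $(24,10)$. In the first two, the last two samples cancel, so one of them is weak. In the third, one of the indices 2 and 3 has $p_is^Tx_i=46$ and $\|x_i\|^2=106$, so it is weak for $\epsilon=1/2$. With this $\epsilon$, PCA-L1J must therefore return the value 26, which is the global maximum here. Global optimality is not guaranteed in general.

### C. Extracting Multiple Features ($m>1$)

The greedy scheme of [1] can be used without change. Given $w_1,\dots,w_{j-1}$, project the samples onto the orthogonal complement of these vectors and discard the zero residuals. Then obtain $w_j$ by applying PCA-L1J in the span of the residuals. If only one residual remains, simply normalize it.

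The vector $w_j$ is a combination of the residuals, so it is orthogonal to its predecessors. On the orthogonal complement of $w_1,\dots,w_{j-1}$, the objective for the residuals coincides with $f$. Theorem 1 thus gives the following.

**Corollary 1:** For any $m\le\operatorname{rank}X$, one can compute orthonormal vectors $w_1,\dots,w_m$ such that each $w_j$ is a strict local maximum of $f$ among the unit vectors orthogonal to $w_1,\dots,w_{j-1}$. The expected number of operations, including square roots, is $n^{O(\sqrt d)}$.

## IV. Worst-Case Results for PCA-L1

We now compare Theorem 1 with the original iteration. Two deterministic initial vectors are recommended in [1]: a sample of largest norm, and the leading L2 principal component. Neither prevents a long run.

**Theorem 2:** For all integers $d\ge2$ and $M\ge1$, there is a zero-mean dataset of $n=6M(d-1)+4$ samples in $\mathbb R^d$ on which PCA-L1, from either of these initial vectors, performs at least $3M^{d-1}$ iterations. No projection vanishes during the run.

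*Proof:* We build a chain of $d-1$ counters, each of which repeatedly resets the next one and waits for it to finish. Chains of this general kind are also used in lower bounds for $k$-means [15]. All congruences below are modulo 3.

Firstly, we define a system of threshold units. Let $N=3M$, $G=N+2$ and $\delta=1/(4G)$. Put $g(k)=0,\ G,\ G+1$ for $k\equiv0,1,2$ respectively, and let $\gamma_k=g(k)-g(k-1)$. The units are indexed by $0$ and by the pairs $(j,k)$ with $1\le j\le d-1$ and $1\le k\le N$. Their vectors in $\mathbb R^{d-1}$ are

$$h_0=\delta Ge_1,\qquad h_{jk}=\delta^je_j+\delta^{j+1}\gamma_ke_{j+1},$$

where $e_d$ is read as zero. A pair $(j,k)$ is a *gate* if $j<d-1$ and $k\equiv2$, in which case $\gamma_k=1$. The thresholds are $\theta_0=-1$ and

$$\theta_{jk}=\delta^{2j}\begin{cases}G+k-1+\delta^2(G+N-\frac12)&\text{for a gate},\\G+k-\frac32&\text{otherwise}.\end{cases}$$

For a vector $y$ indexed by the units, let $L_i(y)=h_i^T\sum_ly_lh_l-\theta_i$. An *update* simultaneously replaces each $y_i$ by 1 if $L_i(y)>0$, and by 0 otherwise. Write $\sum_ly_lh_l=\sum_j\delta^j\xi_je_j$, and put $\xi_d=0$. Then $L_0(y)=\delta^2G\xi_1+1$, and

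$$\delta^{-2j}L_{jk}(y)=\begin{cases}\xi_j-G-k+1+\delta^2(\xi_{j+1}-G-N+\frac12)&\text{for a gate},\\\xi_j-G-k+\frac32+\delta^2\gamma_k\xi_{j+1}&\text{otherwise}.\end{cases} \tag{12}$$

All the vectors $y$ considered below have $0\le\xi_j\le2G-1$. Hence $L_0(y)>0$, and the last term in each line of (12) has absolute value less than $1/4$.

Call $y$ a *counter state* if $y_0=1$ and there are levels $\ell_1,\dots,\ell_{d-1}\in\{0,\dots,N\}$ with two properties: $y_{jk}$ is 1 for $k\le\ell_j$ and 0 for $k>\ell_j$; and $\ell_{j-1}\equiv2$ implies $\ell_j=N$. Here we set $\ell_0=1$. In such a state, $\xi_j=\ell_j+g(\ell_{j-1})$ is an integer, so no expression in (12) is zero. By (12), an update acts on counter $j$ as follows.

- If $\ell_{j-1}\equiv0$, then $\xi_j\le G-2$, and the new level is 0.
- If $\ell_{j-1}\equiv1$, then $\xi_j=G+\ell_j$. The units with $k\le\ell_j$ stay on, and those with $k\ge\ell_j+2$ stay off. The unit $k=\ell_j+1$, if it exists and is not a gate, turns on. If it is a gate, then $\xi_{j+1}=G+\ell_{j+1}$, and it turns on exactly when $\ell_{j+1}=N$.
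- If $\ell_{j-1}\equiv2$, then $\xi_j=G+N+1$, and the level stays at $N$.

For $j<d-1$, a new level congruent to 2 can arise only by passing a gate. In that case $\ell_j\equiv1$ and $\ell_{j+1}=N$, so counter $j+1$ stays at $N$. Updates therefore preserve counter states.

Secondly, we count the updates, starting from the state in which $\ell_1=\dots=\ell_{d-1}=0$. The state changes as long as $\ell_1<N$. Indeed, take the largest $j$ with $\ell_{j-1}\equiv1$ and $\ell_j<N$, which exists because $j=1$ qualifies. If counter $j$ were held at a gate, then $j+1$ would also qualify. Thus counter $j$ advances.

Let $\tau_j$ be the least number of updates in this run between a moment with $\ell_j=0$ and a later moment with $\ell_j=N$. A level rises by at most one per update, so $\tau_{d-1}\ge N$. For $j<d-1$, take such an interval, and let $t_k$ be its first moment with $\ell_j=k$. Then $t_1<\dots<t_N$, and $\ell_j=k-1$ at time $t_k-1$. If $k\equiv1$, the first rule gives $\ell_{j+1}=0$ at time $t_k$, while $\ell_{j+1}=N$ at time $t_{k+1}$ by the definition of a counter state. There are $M$ such values of $k$. Hence $\tau_j\ge M\tau_{j+1}$, and $\tau_1\ge3M^{d-1}$.

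Thirdly, we realize the system by PCA-L1. Let $\bar y$ have all entries $1/2$. For this vector, $\xi_1=G-1$ and $\xi_j=N/2$ for $2\le j\le d-1$. By (12), the numbers $\beta_i=2L_i(\bar y)$ satisfy $\beta_0>0$ and $\beta_{jk}<0$. For a large number $\Lambda$, take as samples

$$\pm x_i=\pm(h_i,\ \beta_i/\Lambda)\quad\text{for each unit }i,\qquad\pm x_*=\pm(0,\ \Lambda).$$

Their mean is zero, and their number is $2(N(d-1)+2)=n$.

We say that a direction *encodes* $y$ if no projection on it vanishes, $x_*$ has polarity $+1$, and each $x_i$ has polarity $p_i=2y_i-1$. The next direction in (3) is then that of $\sigma=x_*+\sum_lp_lx_l$, and

$$x_i^T\sigma=2L_i(y)+\frac{\beta_i\sum_lp_l\beta_l}{\Lambda^2},\qquad x_*^T\sigma=\Lambda^2+\sum_lp_l\beta_l.$$

There are finitely many counter states, and no $L_i$ vanishes at any of them. For large $\Lambda$, a direction encoding a counter state is therefore followed by one encoding its update.

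It remains to check the initial vectors. Negating $w(0)$ merely negates a run without vanishing projections, so we may choose its sign. For large $\Lambda$, the longest samples are $\pm x_*$. Since $x_*^Tx_i=\beta_i$, the direction of $x_*$ encodes the starting state.

Now let $w=(w',w_d)$, with $w_d\ge0$, be a leading unit eigenvector of $x_*x_*^T+\sum_ix_ix_i^T$. Its eigenvalue satisfies $\lambda\ge\Lambda^2$, and

$$\Big(\lambda I-\sum_ih_ih_i^T\Big)w'=\frac{w_d}\Lambda\sum_i\beta_ih_i.$$

Thus $\|w'\|=O(\Lambda^{-3})$, $w_d\to1$ and $\Lambda\,w^Tx_i\to\beta_i$ as $\Lambda\to\infty$. For large $\Lambda$, this vector also encodes the starting state.

In both cases the polarities, and hence the direction, change in each of the first $3M^{d-1}$ iterations. ■

For fixed $d$, Theorem 2 gives $\Omega(n^{d-1})$ iterations. With $M=2$ and growing $d$, it gives $2^{\Omega(n)}$.

The exponent $d-1$ is exact for runs without vanishing projections. By (2), $E$ strictly increases whenever the signed sum changes, so such a run does not revisit a cell of the arrangement of the hyperplanes $x_i^\perp$ before it stabilizes. This arrangement has at most $2\sum_{k=0}^{d-1}\binom{n-1}k=O(n^{d-1})$ cells [16].

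The samples in the construction have widely different norms. The theorem describes the worst case and does not conflict with the small iteration counts observed in [1].

## V. Conclusion

We strengthened the convergence theorem for PCA-L1 to a worst-case guarantee for a modified algorithm. A strict local maximum, no worse than a given starting vector and with an explicit radius of optimality, can be found in expected time $n^{O(\sqrt d)}$. In contrast, the original iteration can take $\Omega(n^{d-1})$ steps for fixed $d$, and global maximization needs an exponent linear in $d$ under the Exponential Time Hypothesis (in its randomized form, for randomized algorithms).

We have not determined whether the exponent $\sqrt d$ is optimal, whether the jump can be derandomized, or whether a similar bound holds when several projection vectors are optimized jointly.
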